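\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\simp}{\mathcal{S}_{d-1}}
\newcommand{\Cn}{\mathcal{C}_n}

\begin{document}

\title{Honest Confidence Bands for the Multivariate Pickands
Dependence Function using Genuine Extreme-Value Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk assessments based on multivariate maxima call for bounds on the extremal
dependence that are themselves models. In dimension $d\ge3$, a convex function
need not be a Pickands dependence function, and the limits of the available
confidence bands need not correspond to any distribution.
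A rank-based band is constructed whose two limits are genuine Pickands
dependence functions. Its coverage is guaranteed at every sample size $n$, for
every extreme-value copula and all continuous margins.
Up to logarithms of $d$, the lower limit lies within $\sqrt{d/n}$ of the truth
and the upper limit within $d/\sqrt n$, and both orders are proved optimal.
An upper limit that is merely convex attains $\sqrt{d/n}$, so that asking for a
model raises the required sample size from about $d$ to about $d^2$.
The construction also yields a sandwich theorem: all Pickands functions within
$\eps$ of a given one lie between two Pickands functions at most
$3(d-1)\eps$ apart.
\end{abstract}

\section{Introduction and background}\label{sec:intro}

A hydrologist who has estimated the dependence among rainfall maxima at several
stations also needs to know how much stronger or weaker it could be. A useful
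answer is a pair of models, one on each side of the truth, from which scenarios
can be simulated and probabilities computed. We show that such a pair can be
obtained nonparametrically in any dimension, and we determine how close to the
truth it can be.

Consider a random vector $X$ in $\mathbb R^d$, $d\ge2$, with continuous margins
$F_1,\dots,F_d$ and extreme-value copula
$C(u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}$. The stable tail dependence
functions $\ell$ that occur here are exactly those of the form
\begin{equation}\label{eq:gen}
 \ell(x)=\E\max_{1\le i\le d}x_iZ_i,\qquad x\in[0,\infty)^d,
\end{equation}
where $Z_i\ge0$ and $\E Z_i=1$. The vector $Z$ is called a generator, and it can
be chosen with $Z_1+\dots+Z_d=d$; see Beirlant et al.\ (2004, Ch.~8) or Falk
(2019, Ch.~1). The Pickands dependence function $A$ is the restriction of $\ell$
to $\simp=\{w\in[0,1]^d:w_1+\dots+w_d=1\}$. We identify $A$ with $\ell$ and call
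either one \emph{genuine} when \eqref{eq:gen} holds. The genuine functions form a
convex set, compact for uniform convergence on $\simp$. Each of them satisfies
\begin{enumerate}
\item[(C1)] $A$ is convex;
\item[(C2)] $\max_iw_i\le A(w)\le1$ for all $w\in\simp$.
\end{enumerate}
These two conditions are sufficient only for $d=2$; Ressel (2013) gives the full
set of constraints.

Point estimation of $A$ is well developed. The estimators of Pickands (1981) and
Cap\'era\`a et al.\ (1997) have rank-based versions (Genest and Segers, 2009),
and they can be made genuine by projection (Fils-Villetard et al., 2008;
Gudendorf and Segers, 2012). Less is known about simultaneous inference. Gaussian
limits and resampling methods are justified asymptotically, for a fixed copula
and under smoothness conditions (B\"ucher et al., 2011; Segers, 2012). B\"ucher et
al.\ (2026) treat empirical tail dependence functions in high dimensions, and
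Padoan and Rizzelli (2022) prove posterior consistency. None of these results
provides a band with genuine limits.

The closest work is that of Marcon et al.\ (2017), who estimate $A$ in dimension
seven by projecting a madogram estimator onto Bernstein polynomials that satisfy
(C1)--(C2). They observe that bootstrap limits are seldom even convex, and they
propose to bootstrap the polynomial coefficients instead. Neither the shape nor
the coverage of this band is guaranteed. In their simulations under dependence,
the nominal 95\% band based on the madogram has coverage between 76\% and 82\%.
Convexity alone can be imposed on any band without loss of coverage, by taking
greatest convex minorants (Chen et al., 2021). For genuine functions there is no
such device when $d\ge3$, as we shall see. Among deterministic bounds, Strokorb
and Schlather (2015) identify the largest genuine function with prescribed
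extremal coefficients, and Engelke and Ivanovs (2017) bound $A$ pointwise over
neighbourhoods of a spectral measure.

Call a band $[L,U]$ \emph{honest} at level $1-\alpha$ if the event that
$L\le A\le U$ on all of $\simp$ has probability at least $1-\alpha$, for every
genuine $A$ and at the given sample size. We have three main results.
Theorem~\ref{th:sandwich} encloses every uniform neighbourhood of a genuine
function between two genuine functions, with a loss that is linear in the radius
and in $d$. Theorem~\ref{th:band} gives an honest rank-based band with genuine
limits. Its width is $O(n^{-1/2})$ in every fixed dimension, and no smoothness is
assumed. Theorem~\ref{th:lower} shows that the dependence of each limit on $n$
and $d$ is optimal, apart from logarithms of $d$. To our knowledge, no
nontrivial band with genuine limits and proven coverage was previously available
for $d\ge3$, even asymptotically.

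We write $\be_i$ for the unit vectors and $x_S$ for the vector obtained from $x$
by setting the coordinates outside $S$ to zero. A maximum over the empty set is
zero. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, except
where $d$ is said to be fixed. We shall use that sums and nonnegative multiples
of functions $\E\max_ix_iZ_i$, with $Z\ge0$ integrable, are again of that form.
Such a function is genuine as soon as it equals one at every $\be_i$.

Section~\ref{sec:sandwich} contains the deterministic constructions.
Section~\ref{sec:band} turns them into a confidence band, whose optimality is the
subject of Section~\ref{sec:opt}. Uses and limitations are discussed in
Section~\ref{sec:disc}. The proofs are collected in the appendix.

\section{A sandwich theorem}\label{sec:sandwich}

Adding $\pm\eps$ to a genuine function destroys its margins. Mixing it with
independence or with complete dependence preserves them, but moves the function
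too little wherever it is close to a bound in (C2). Nevertheless the following
holds.

\begin{theo}\label{th:sandwich}
Let $A_0$ be genuine and let $\eps>0$. There are genuine functions $L$ and $U$,
depending only on $A_0$ and $\eps$, such that
\[
 A_0-2(d-1)\eps\;\le\;L\;\le\;A\;\le\;U\;\le\;A_0+(d-1)\eps
\]
for every genuine $A$ with $\|A-A_0\|_\infty\le\eps$. If $2(d-1)\eps\le1$, there
is an $A_0$ for which the factor $d-1$ on the right cannot be reduced.
\end{theo}

Thus any band of radius $\eps$ around a genuine estimator, for instance a
bootstrap band, can be given genuine limits without losing coverage. The last
statement shows that, for $d\ge3$, no map onto the genuine functions can fix
each of them, preserve order and be nonexpansive in the uniform norm. Indeed,
the image of $A_0+\eps$ under such a map would be an upper limit below
$A_0+\eps$.

\subsection{The lower limit}

Fix $\lambda\in(0,1)$, an index $j$ and a genuine $\ell$ with generator $Z$. For
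each $k$, the function $c\mapsto\E\max(\lambda Z_k,cZ_j)$ is convex, equals
$\lambda$ at zero and is at least $c$. It therefore takes the value one at a
unique $c_k\in(0,1]$, and $c_j=1$. The variables
\[
 Z_k'=\max(\lambda Z_k,c_kZ_j),\qquad k=1,\dots,d,
\]
generate a genuine function $T_j\ell$. Explicitly,
\begin{equation}\label{eq:T}
 T_j\ell(x)=\ell\Bigl(\lambda x_1,\dots,\lambda x_{j-1},\ \max_kc_kx_k,\
 \lambda x_{j+1},\dots,\lambda x_d\Bigr).
\end{equation}
Every other coordinate gives up a fraction of its mass and recovers it where it
is smallest relative to $Z_j$. The idea of using a map that preserves both order
and integrals is borrowed from Crandall and Tartar (1980). We apply the $d$
operations in turn, recomputing the constants at each step.

\begin{prop}\label{prop:lower}
For genuine $\ell_0$, the genuine function $\ell^-=T_d\cdots T_1\ell_0$ satisfies
\[
 \lambda^{d-1}\ell_0(x)\;\le\;\ell^-(x)\;\le\;
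 \max_{S\ne\emptyset}\lambda^{|S|-1}\ell_0(x_S),\qquad x\in[0,\infty)^d.
\]
\end{prop}

In particular, $\ell^-$ lies below every genuine $\ell$ such that
$\ell(x_S)\ge\lambda^{|S|-1}\ell_0(x_S)$ for all $x$ and $S$. For $d=2$ it is
$\max\{\lambda\ell_0(x),\|x\|_\infty\}$.

When the margins are unknown, the arguments of $\ell$ are uncertain as well. The
next result shifts them at a cost that is only logarithmic in $d$. Put
$\Lambda=3+\log(1+d^2)$. For $x\in[0,1]^d$ and $\eta\in(0,1]$, let $x^\eta$ have
coordinates $x_k-\eta x_k(1-x_k)$.

\begin{prop}\label{prop:shift}
Let $\ell_0$ be genuine and $\eta\Lambda\le1$. There is a genuine
$\ell_1\ge(1-\eta\Lambda)\ell_0$ such that, whenever $\|x\|_\infty=1$,
\[
 \ell_1(x)-1\le(1+\eta\Lambda)\{\ell_0(x^\eta)-1\}+\eta/d.
\]
\end{prop}

\subsection{The upper limit}

Here it is convenient to work with the deficit from independence,
$D_\ell(x)=\|x\|_1-\ell(x)$. For $z\in[0,\infty)^d$ and any total order $\prec$
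on the indices, telescoping the maximum gives
\begin{equation}\label{eq:delta}
 \delta(z):=\sum_iz_i-\max_iz_i=\sum_i\max_{j\prec i}\min(z_i,z_j).
\end{equation}
Since $D_\ell(x)=\E\,\delta(x_1Z_1,\dots,x_dZ_d)$, the deficit is nondecreasing.

To weaken the dependence, we detach a coordinate from the others whenever it is
small relative to one of them. Let $(d-1)\eps<1$, and suppose for the moment that
the $Z_i$ are positive and that their ratios have continuous distributions. For
each $i$, run through the indices $j\ne i$ in increasing order and choose
$q_{ij}>0$ so that
\[
 B_{ij}=\{Z_i<q_{ij}Z_j\}\setminus\bigcup_{k<j,\,k\ne i}B_{ik}
 \qquad\text{satisfies}\qquad \E(Z_i\ind_{B_{ij}})=\eps.
\]
With $B_i=\bigcup_{j\ne i}B_{ij}$, this defines the genuine function
\begin{equation}\label{eq:plus}
 \ell^+(x)=\E\max_ix_iZ_i\ind_{B_i^c}+(d-1)\eps\|x\|_1.
\end{equation}
General generators are handled by a passage to the limit.

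\begin{prop}\label{prop:upper}
Let $\ell_0$ be genuine with generator $Z$, and let $0<(d-1)\eps<1$. There is a
genuine $\ell^+\le\ell_0+(d-1)\eps\|\cdot\|_1$ with the following property. For
every $x$ there are numbers $\tau_{ij}\in[0,x_i]$, $i\ne j$, such that
\begin{itemize}
\item[a)] $D_{\ell^+}(x)\le D_{\ell_0}(y)-\eps\|y\|_1$, where
$y_i=\max_{j\ne i}\tau_{ij}$;
\item[b)] for every total order $\prec$,
\[
 D_{\ell^+}(x)\le\sum_i\Bigl\{\E\max_{j\prec i}
 \min(\tau_{ij}Z_i,\tau_{ji}Z_j)-\eps\sum_{j\prec i}\tau_{ij}\Bigr\}.
\]
\end{itemize}
\end{prop}

Part a) is enough for Theorem~\ref{th:sandwich}. Part b) records a separate gain
for each pair of coordinates, which is needed for the optimal rate.

\section{Confidence bands}\label{sec:band}

Let $X_1,\dots,X_n$ be independent copies of $X$ and let $\alpha\in(0,1)$.
Inserting a uniform error bound of order $\sqrt{d/n}$ in
Theorem~\ref{th:sandwich} would give a width of order $d^{3/2}/\sqrt n$. To do
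better, we use a confidence set that is more precise for events involving few
coordinates or having small probability.

\subsection{A rank-based confidence set}

For $x\in[0,\infty)^d$, put
$O_x=\{\xi\in(0,\infty)^d:\xi_i>x_i\text{ for all }i\}$. The law $P_\ell$ of
$(-\log F_i(X_{1,i}))_{i\le d}$ satisfies $P_\ell(O_x)=e^{-\ell(x)}$. Let
$\mathcal B_S$ consist of the sets $O_x$ and $O_x\setminus(O_y\cup O_z)$, where
$x,y,z$ vanish outside $S$. With an absolute constant $K_0$, put
\[
 \rho=K_0\sqrt{\log(d/\alpha)/n}.
\]
Say that points $\xi_1,\dots,\xi_n\in(0,\infty)^d$ are \emph{compatible} with the
data if, in each coordinate, they are distinct and ordered oppositely to
$X_1,\dots,X_n$. Let $\Cn$ be the set of genuine $\ell$ for which the empirical
measure $P_n$ of some compatible points satisfies
\begin{equation}\label{eq:set}
 \Bigl|\sqrt{P_n(B)+d^{-2}}-\sqrt{P_\ell(B)+d^{-2}}\Bigr|\le\rho\sqrt{|S|}
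 \qquad\text{for all }S\ne\emptyset,\ B\in\mathcal B_S.
\end{equation}
This set depends only on the ranks. Since the ranks take finitely many values,
anything constructed from $\Cn$ is measurable.

\begin{prop}\label{prop:cover}
The constant $K_0$ can be chosen so that $\Cn$ contains the true $\ell$ with
probability at least $1-\alpha$, for all $n$, $d$, $\alpha$, $\ell$ and all
continuous margins.
\end{prop}

\begin{prop}\label{prop:close}
There are absolute constants $K\ge1$ and $0<c_0\le1/(4K)$ for which the following
holds. Suppose that $\rho\sqrt d\le c_0$. Let $\ell,\ell'\in\Cn$ have generators
$Z,Z'$, and let $x\in[0,\infty)^d$ have $s$ nonzero coordinates.
\begin{itemize}
\item[a)] $\ell'(x)\le(1+K\rho\sqrt s)\,\ell(x)$.
\item[b)] If $\|x\|_\infty=1$, $1\le\kappa\le\sqrt d$ and $\eta=K\rho\kappa$, then
\[
 \ell'(x^\eta)-1\le(1+\eta)\{\ell(x)-1\}+K\rho s\,\ell(x)/\kappa.
\]
\item[c)] Suppose that $\rho d\le c_0$. If $i\notin S$, and $a_j\in[0,x_i]$,
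$b_j\in[0,x_j]$ for $j\in S$, then
\[
 \E\max_{j\in S}\min(a_jZ_i',b_jZ_j')\le
 (1+Kd\rho)\,\E\max_{j\in S}\min(x_iZ_i,x_jZ_j)+K\rho\sum_{j\in S}(a_j+b_j).
\]
\end{itemize}
\end{prop}

\subsection{A band with genuine limits}

If $\Cn$ is empty, set $L_n=U_n=1$. Otherwise pick any $\ell_0\in\Cn$ and proceed
as follows.
\begin{itemize}
\item[L)] If $\rho\sqrt{d\log(2d)}>c_0$, set $L_n(w)=\max_iw_i$. If not, put
$\kappa=\sqrt{d/\log(2d)}$ and $\eta=K\rho\kappa$, so that $\eta\Lambda\le1$.
Take $\ell_1$ from Proposition~\ref{prop:shift} and form the mixture
\[
 \ell_2(x)=\|x\|_\infty+\frac{\ell_1(x)-\|x\|_\infty}{(1+\eta)(1+\eta\Lambda)}.
\]
Set $L_n=T_d\cdots T_1\ell_2$, with $\lambda=(1+3K\rho/\kappa)^{-1}$.
\item[U)] If $\rho d>c_0$, set $U_n=1$. If not, take $\ell^+$ from
Proposition~\ref{prop:upper} with $\eps=2K\rho$, and set
$U_n(w)=1-D_{\ell^+}(w)/(1+Kd\rho)$.
\end{itemize}

\begin{theo}\label{th:band}
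There is an absolute constant $K_1$ such that the following holds for all
$n\ge1$, $d\ge2$ and $\alpha\in(0,1)$, with $r=K_1\sqrt{\log(d/\alpha)/n}$.
\begin{itemize}
\item[a)] For every sample, $L_n$ and $U_n$ are genuine and $0\le U_n-L_n\le dr$.
\item[b)] For every extreme-value copula and all continuous margins, with
probability at least $1-\alpha$,
\[
 A-r\sqrt{d\log(2d)}\;\le\;L_n\;\le\;A\;\le\;U_n\;\le\;A+dr
 \qquad\text{on }\simp.
\]
\item[c)] On the same event, $\overline U_n=\sup_{A'\in\Cn}A'$ satisfies
(C1)--(C2), and $A\le\overline U_n\le A+r\sqrt d$.
\end{itemize}
\end{theo}

No assumption is made on the spectral measure. It may have atoms, as in
max-linear models, and it may charge any face of the simplex.

\section{Optimality}\label{sec:opt}

The two limits in Theorem~\ref{th:band} have different accuracies. No other
procedure can avoid this, even one that knows the margins.

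\begin{theo}\label{th:lower}
There is an absolute constant $c>0$ such that the following holds for all
$n\ge1$, $d\ge2$ and $\alpha\le1/4$. Suppose that the margins are known to be
unit Fr\'echet, and let $[L,U]$ be honest at level $1-\alpha$.
\begin{itemize}
\item[a)] If $L$ is always genuine, there is a genuine $A$ under which, with
probability at least $1/4$, the band covers $A$ and
$\|A-L\|_\infty\ge c\min(1,\sqrt{d/n})$.
\item[b)] If $U$ is always genuine, there is a genuine $A$ under which, with
probability at least $1/4$, the band covers $A$ and
$(U-A)(1/d,\dots,1/d)\ge c\min(1,d/\sqrt n)$.
\end{itemize}
\end{theo}

Let $W(n,d)$ be the smallest worst-case expected width $\E\|U-L\|_\infty$ among
honest 95\% bands with genuine limits. Theorems~\ref{th:band} and~\ref{th:lower}
give
\[
 \min\Bigl(1,\frac d{\sqrt n}\Bigr)\;\lesssim\;W(n,d)\;\lesssim\;
 \min\Bigl(1,\frac{d\sqrt{\log d}}{\sqrt n}\Bigr),
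\]
whether the margins are known or not. If the limits need only satisfy
(C1)--(C2), a width of order $\sqrt{d\log d/n}$ is possible. When $n$ is much
larger than $d\log d$ but smaller than $d^2$, the function $A$ can therefore be
enclosed in a narrow convex band, while every honest band of models has
worst-case width bounded away from zero.

The reason lies in two familiar inequalities for genuine functions:
\begin{align}
 \ell(\be_1+\be_d)-1&\le\sum_{k=1}^{d-1}\{\ell(\be_k+\be_{k+1})-1\},
 \label{eq:triangle}\\
 D_\ell(1,\dots,1)&\le\sum_{i<j}D_\ell(\be_i+\be_j).\label{eq:bonf}
\end{align}
The first is the triangle inequality for
$\ell(\be_i+\be_j)-1=\E|Z_i-Z_j|/2$; see Jan{\ss}en et al.\ (2023). The second
follows from \eqref{eq:delta}. An honest limit must allow for an error in each
pair, and in a genuine limit these allowances add up.

\section{Discussion}\label{sec:disc}

When the band covers, the copulas of its limits satisfy
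$C_{U_n}\le C\le C_{L_n}$. The same two models then bound the probability of at
least one exceedance, for every group of stations and all marginal quantile
levels. They also bound all extremal coefficients, and each of the two lists of
endpoints belongs to a single distribution. Two clusters of stations can be
compared through two bands at level $1-\alpha/2$, whatever the dependence between
the clusters. The ordering of Pickands functions does not, however, order the
probabilities of joint exceedance at three or more stations (Corradini and
Strokorb, 2024).

We have not determined whether the logarithms of $d$ are needed. The constants in
Theorem~\ref{th:band} are not optimised, and we do not claim that a member of
$\Cn$ can be found efficiently in high dimensions. For numerical work,
Theorem~\ref{th:sandwich} is the more direct tool. Its constants are explicit,
and each limit requires the solution of $d(d-1)$ monotone scalar equations, after
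an arbitrarily small smoothing of the generator in the case of the upper limit.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We first show that $T_j\ell\le\ell$. Fix $x$, put $m=\max_ix_iZ_i$, and let $k$
attain $\gamma=\max_ic_ix_i$. The map $t\mapsto\max(\lambda t,\gamma Z_j)-t$ is
nonincreasing and $m\ge x_kZ_k$. Hence
\[
 \max(\lambda m,\gamma Z_j)-m\le x_k(Z_k'-Z_k),
\]
and taking expectations gives $T_j\ell(x)-\ell(x)\le0$.

Within this proof write $\ell_j=T_j\ell_{j-1}$, so that
$\ell_0\ge\ell_1\ge\dots\ge\ell_d=\ell^-$. At step $j$ we have $Z_j'=Z_j$ and
$Z_k'\ge\lambda Z_k$. This gives $\ell^-\ge\lambda^{d-1}\ell_0$.

For the other inequality, fix $x\ne0$ and take $S$ minimal with
$\ell^-(x_S)=\ell^-(x)$. Then
\begin{equation}\label{eq:minimal}
 \ell^-(x_j\be_j+x_k\be_k)>\max(x_j,x_k)\qquad\text{for distinct }j,k\in S.
\end{equation}
Indeed, equality would mean that, for a generator of $\ell^-$, one of $x_jZ_j$
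and $x_kZ_k$ almost surely dominates the other, which could then be dropped.

Let $j\in S$ and let $c_k$ be the constants used at step $j$. We claim that, for
$k\in S$,
\begin{equation}\label{eq:active}
 c_kx_k\le x_j\quad\text{if }k<j,\qquad c_kx_k\le\lambda x_j\quad\text{if }k>j.
\end{equation}
The generator of $\ell_j$ satisfies $Z_k'\ge c_kZ_j'$. If $c_kx_k>x_j$, then
$\ell_j(x_j\be_j+x_k\be_k)=x_k$, contradicting \eqref{eq:minimal}. Now suppose
that $k>j$ and $c_kx_k>\lambda x_j$. Then $\ell_j(\lambda x_j\be_j+t\be_k)=t$ for
all $t\ge x_k$, and the same holds for the smaller genuine function $\ell_{k-1}$.
By \eqref{eq:T} at step $k$,
\[
 \ell_k(x_j\be_j+x_k\be_k)=\ell_{k-1}(\lambda x_j\be_j+t\be_k)=t
\]
for some $t\in[x_k,\max(x_j,x_k)]$. This again contradicts \eqref{eq:minimal},
and \eqref{eq:active} follows.

Define $x^{(d)}=x_S$ and proceed backwards. If $j\notin S$, let
$x^{(j-1)}=x^{(j)}$. If $j\in S$, obtain $x^{(j-1)}$ by multiplying all
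coordinates of $x^{(j)}$ except the $j$-th by $\lambda$. For $j,k\in S$, the
ratio $x^{(j)}_j/x^{(j)}_k$ equals $x_j/x_k$ if $k<j$ and $\lambda x_j/x_k$ if
$k>j$. So \eqref{eq:active} gives $\max_kc_kx_k^{(j)}=x_j^{(j)}$, and
\eqref{eq:T} gives $\ell_j(x^{(j)})=\ell_{j-1}(x^{(j-1)})$ for $j\in S$. For
$j\notin S$ the same relation holds with $\le$. Finally,
$x^{(0)}=\lambda^{|S|-1}x_S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Take a generator of $\ell_0$ with values in $[0,d]^d$. On $[0,d]$ let
\[
 h(z)=z\log(1+dz),\qquad \varphi(z)=z-\eta\{2z+h(z)\}.
\]
Then $0\le h'\le\Lambda-2$ and $0\le1-\eta\Lambda\le\varphi'\le1$. Put
$r_k=1-\E\varphi(Z_k)=\eta\{2+\E h(Z_k)\}$ and
\[
 \ell_1(x)=\E\max_kx_k\varphi(Z_k)+\max_kx_kr_k.
\]
This function is genuine and is at least $(1-\eta\Lambda)\ell_0$. From
$1-1/y\le\log y\le y-1$ we get, for $t\in[0,1]$,
\begin{equation}\label{eq:h}
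 t(1-t)z-\frac1d\;\le\;t\,h(z)-h(tz)=tz\log\frac{1+dz}{1+dtz}\;\le\;(1-t)z.
\end{equation}
Let $x_i=\|x\|_\infty=1$ and $Y=\max_kx_k^\eta Z_k-Z_i\ge0$, so that
$\E Y=\ell_0(x^\eta)-1$. The left inequality in \eqref{eq:h} yields
\[
 x_k\varphi(Z_k)\le\varphi(x_kZ_k)-(x_k-x_k^\eta)Z_k+\frac\eta d
 \le\varphi(x_k^\eta Z_k)+\frac\eta d\le\varphi(Z_i)+Y+\frac\eta d.
\]
Since $x_kZ_k\le Z_i+Y+\eta(1-x_k)Z_k$, the right inequality yields
\[
 x_kh(Z_k)\le h(x_kZ_k)+(1-x_k)Z_k\le h(Z_i)+\Lambda Y+2(1-x_k)Z_k.
\]
Hence $x_kr_k\le r_i+\eta\Lambda\,\E Y$. Add the two bounds and use
$\E\varphi(Z_i)+r_i=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Assume first that the $Z_i$ are positive with continuously distributed ratios.
The $q_{ij}$ exist by the intermediate value theorem, and we define $\ell^+$ by
\eqref{eq:plus}. Then
$D_{\ell^+}(x)=\E\,\delta\bigl((x_iZ_i\ind_{B_i^c})_i\bigr)$. Put
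\[
 \tau_{ij}=\begin{cases}\min(x_i,x_j/q_{ij})&\text{if }q_{ij}q_{ji}\le1,\\
 0&\text{otherwise,}\end{cases}
 \qquad m_{ij}=\min(\tau_{ij}Z_i,\tau_{ji}Z_j).
\]
On $B_i^c\cap B_j^c$ we have $Z_i\ge q_{ij}Z_j$ and $Z_j\ge q_{ji}Z_i$. This
event is empty if $q_{ij}q_{ji}>1$. Otherwise $(x_j/q_{ij})Z_i\ge x_jZ_j$ on it,
and likewise with $i$ and $j$ exchanged. Therefore
\begin{equation}\label{eq:kept}
 m_{ij}=\min(x_iZ_i,x_jZ_j)\qquad\text{on }B_i^c\cap B_j^c.
\end{equation}
The definition also gives $q_{ij}\tau_{ij}\le\tau_{ji}$, whence
\begin{equation}\label{eq:cut}
 \tau_{ij}Z_i\le\tau_{ji}Z_j\quad\text{on }B_{ij},
 \qquad\text{strictly if }\tau_{ij}>0.
\end{equation}
By \eqref{eq:delta} and \eqref{eq:kept},
$D_{\ell^+}(x)\le\sum_i\E(\ind_{B_i^c}\max_{j\prec i}m_{ij})$. For fixed $i$ the
events $B_{ij}$ are disjoint, so \eqref{eq:cut} gives
$\E(\ind_{B_i}\max_{j\prec i}m_{ij})\ge\eps\sum_{j\prec i}\tau_{ij}$. This
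proves b).

For a), choose $j(i)$ with $y_i=\tau_{i,j(i)}$. If $y_i>0$, then \eqref{eq:cut}
shows that $y_iZ_i<\max_ky_kZ_k$ on $B_{i,j(i)}$. Setting such coordinates to
zero leaves the maximum unchanged. As $\delta$ is nondecreasing,
\[
 \delta\bigl((y_iZ_i)_i\bigr)\ge\delta\bigl((y_iZ_i\ind_{B_i^c})_i\bigr)
 +\sum_iy_iZ_i\ind_{B_{i,j(i)}}.
\]
By \eqref{eq:delta} and \eqref{eq:kept}, the first term on the right is at least
$\delta((x_iZ_i\ind_{B_i^c})_i)$. Taking expectations proves a).

For a general $Z$, apply the above to $(1-1/m)Z+V/m$, where $V$ is independent of
$Z$ and has independent standard exponential coordinates. These generators
converge to $Z$ in $L^1$ as $m\to\infty$. By compactness, the resulting functions
$\ell^+$ converge along a subsequence to a genuine function. For each $x$, the
numbers $\tau_{ij}$ converge along a further subsequence, and all the
inequalities pass to the limit.
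\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sandwich}]
The hypothesis says that $|\ell-\ell_0|\le\eps\|\cdot\|_1$. If $(d-1)\eps\ge1$,
take $U=1$. Otherwise take $U=\ell^+$. By Proposition~\ref{prop:upper}a),
\[
 D_{\ell^+}(x)\le D_{\ell_0}(y)-\eps\|y\|_1\le D_\ell(y)\le D_\ell(x).
\]

If $2(d-1)\eps\ge1$, take $L(w)=\max_iw_i$. Otherwise take $L=\ell^-$ with
$\lambda=1-2\eps$, so that $L\ge A_0-2(d-1)\eps$. For $1\le m\le d-1$,
\[
 \lambda^m\le1-2m\eps+2m(m-1)\eps^2\le1-(m+1)\eps.
\]
As $\|x_S\|_1\le|S|\,\ell_0(x_S)$, it follows that
$\ell(x_S)\ge\lambda^{|S|-1}\ell_0(x_S)$ for $|S|\ge2$. For $|S|=1$ there is
equality. Proposition~\ref{prop:lower} now gives $\ell^-\le\ell$.

For the last statement, let
$\ell_0(x)=\|x\|_1-2\eps\sum_{i<j}\min(x_i,x_j)$. This is genuine, being a
nonnegative combination of the functions $x_i$ and $\max(x_i,x_j)$. Deleting one
term of the sum gives a genuine function within $\eps$ of $A_0$. Hence any
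admissible $U$ has $D_U(\be_i+\be_j)=0$ for all pairs. By \eqref{eq:bonf}, $U$
equals one at the barycentre, where $A_0$ equals $1-(d-1)\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
We use the main theorem of Li et al.\ (2001) in the following form. Let $P_n$ be
the empirical measure of $n$ independent draws from $P$, let $\mathcal B$ be a
class of sets of Vapnik--Chervonenkis dimension at most $V$, and let
$\nu\in(0,1/2]$ and $q\in(0,1)$. With probability at least $1-q$, for all
$B\in\mathcal B$,
\[
 |P_n(B)-P(B)|\lesssim
 \sqrt{\frac{V\log(1/\nu)+\log(1/q)}{n\nu}}\;\{P_n(B)+P(B)+\nu\}.
\]
Take $P=P_\ell$ and the points $\xi_{m,i}=-\log F_i(X_{m,i})$, which are almost
surely compatible with the data. Orthants in $s$ coordinates have dimension $s$,
so $\mathcal B_S$ has dimension $O(|S|)$ by Sauer's lemma. Let
$J=\lceil2\log_2d\rceil$. Apply the inequality to each $\mathcal B_S$ and each
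$\nu\in\{2^{-1},\dots,2^{-J}\}$, with $q=\alpha J^{-1}(2d)^{-|S|}$. The failure
probabilities sum to less than $\alpha$.

Given $B\in\mathcal B_S$, put $v=P_n(B)+P(B)+2d^{-2}$ and select $\nu\in[v/5,v]$.
We obtain $|P_n(B)-P(B)|\lesssim\{v|S|\log(d/\alpha)/n\}^{1/2}$. The sum of the
two square roots in \eqref{eq:set} is at least $\sqrt v$, and dividing by it
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
The implied constants below do not depend on $K$, nor on $c_0$ once it is small
enough. At the end we take $K$ large and then decrease $c_0$ if necessary.

The two families of points that witness $\ell,\ell'\in\Cn$ have the same ranks.
So there are increasing bijections $g_i$ of $[0,\infty)$ such that
$g=(g_1,\dots,g_d)$, acting coordinatewise, maps the first family to the second.
The classes $\mathcal B_S$ are invariant under $g$. Put $P=P_\ell$ and
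$Q(B)=P_{\ell'}(gB)$, so that $Q(O_x)=e^{-\ell'(g(x))}$. Let
$\omega=\rho+1/d\le2/\sqrt d$. Applying \eqref{eq:set} twice gives
\begin{equation}\label{eq:PQ}
 |P(B)-Q(B)|\le4\rho\bigl\{\sqrt{|S|P(B)}+|S|\omega\bigr\}\le12\rho\sqrt{|S|},
 \qquad B\in\mathcal B_S.
\end{equation}
For $B=\{\xi_j\le t\}$ this yields
\begin{equation}\label{eq:margin}
 |g_j(t)-t|\lesssim\rho(\sqrt t+\omega)\lesssim\rho(\kappa t+1/\kappa),
 \qquad 0\le t\le1,\quad 0<\kappa\le2/\omega.
\end{equation}
Consequently, if $\phi\ge0$ is nondecreasing, homogeneous of order one and
1-Lipschitz for $\|\cdot\|_1$, and if $x\in[0,1]^d$ has at most $s$ nonzero
coordinates, then
\begin{equation}\label{eq:move}
 |\phi(g(x))-\phi(x)|\lesssim\rho\{\kappa\phi(x)+s/\kappa\},
 \qquad 0<\kappa\le2/\omega.
\end{equation}

\emph{Part a).} By homogeneity assume $\ell(x)=1$, so that $x\in[0,1]^d$. From
\eqref{eq:PQ} with $B=O_x$ we get $\ell'(g(x))=1+O(\rho\sqrt s)$. Then
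\eqref{eq:move} with $\phi=\ell'$ and $\kappa=\sqrt s$ gives
$|\ell'(x)-1|\lesssim\rho\sqrt s\,\{1+\ell'(x)\}$. As $\rho\sqrt s\le c_0$, the
claim follows.

\emph{Part b).} Put $G=\ell(x)-1$. If $G\ge1$, the claim follows from a), since
$x^\eta\le x$, $\sqrt s\le\kappa+s/\kappa$ and $\ell(x)\le2G$. So let $G<1$. Let
$x_i=1$ and $y=g(x)$, and note that $y_i=1+O(\rho)$. For
$B=O_{\be_i}\setminus O_x$,
\[
 P(B)=e^{-1}(1-e^{-G})\le G,\qquad Q(B)=e^{-y_i}\bigl(1-e^{y_i-\ell'(y)}\bigr).
\]
Thus \eqref{eq:PQ} gives $|\ell'(y)-y_i-G|\lesssim\rho(G+\sqrt{sG}+s\omega)$.
Dividing by $y_i$,
\begin{equation}\label{eq:G}
 |\ell'(y/y_i)-1-G|\lesssim\rho(\kappa G+s/\kappa).
\end{equation}
Next we claim that, for $j\ne i$,
\begin{equation}\label{eq:ratio}
 |y_j/y_i-x_j|\lesssim R_j:=\rho\bigl\{\sqrt{x_j(1-x_j+G)}+\omega\bigr\}.
\end{equation}
For $x_j\le1/2$ this follows from \eqref{eq:margin}. For $x_j>1/2$, consider the
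sets $\{\xi_i\le1,\,\xi_j>x_j\}$ and $\{\xi_i>1,\,\xi_j\le x_j\}$. Both have
$P$-probability at most $1-x_j+G$. Their probabilities differ by
$e^{-x_j}-e^{-1}$ under $P$ and by $e^{-y_j}-e^{-y_i}$ under $Q$. By
\eqref{eq:PQ},
\[
 e^{y_i-y_j}-1=e^{y_i-1}(e^{1-x_j}-1)+O(R_j)=e^{1-x_j}-1+O(R_j).
\]
Hence $y_i-y_j=1-x_j+O(R_j)$, and division by $y_i$ proves \eqref{eq:ratio}.

Now $R_j\le\rho\{\kappa x_j(1-x_j)+\kappa Gx_j+3/\kappa\}$. For $K$ large enough,
the first of these terms is absorbed by the shift from $x_j$ to $x_j^\eta$:
\[
 x_j^\eta\le y_j/y_i+O(\rho\kappa Gx_j+\rho/\kappa).
\]
Use this for the $s$ nonzero coordinates. Since $\ell'$ is monotone and
subadditive, and $\ell'(x)\lesssim1$ by a), we get
$\ell'(x^\eta)\le\ell'(y/y_i)+O(\rho\kappa G+\rho s/\kappa)$. Together with
\eqref{eq:G}, this proves b).

\emph{Part c).} Here $\omega\le2/d$. For $u\ge0$ and a vector $b\ge0$ with
$b_i=0$, put
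\[
 M(u,b)=\E\min\bigl(uZ_i,\max_jb_jZ_j\bigr)=u+\ell(b)-\ell(u\be_i+b),
\]
and define $M'$ in the same way from $\ell'$. Suppose that $b$ vanishes outside a
set of $m\ge1$ indices other than $i$, that $u\le2/m$ and that $u+\|b\|_1\le1$.
We first prove that, at the point $(u,b)$,
\begin{equation}\label{eq:M}
 |M'-M|\lesssim\rho\Bigl\{\sqrt u\sum_j\sqrt{b_j}+\frac1{\sqrt m}
 +\sqrt{\frac md}+\sqrt{md}\,M\Bigr\}.
\end{equation}
Let $I=\{\xi_i\le u\}$ and $H=O_b^c$. Then $M=\Phi(P(I),P(H),P(I\cap H))$, where
\[
 \Phi(p,q,t)=\log\frac{1-p-q+t}{(1-p)(1-q)},
\]
and replacing $P$ by $Q$ gives $M'(g_i(u),g(b))$. We have
$P(I^c\cap H^c)\ge e^{-1}$, and so $Q(I^c\cap H^c)\ge1/4$ by \eqref{eq:PQ}. Along
the segment between $P$ and $Q$ it follows that
$|\partial_p\Phi|,|\partial_t\Phi|\le4$ and $|\partial_q\Phi|\le16p$. As
$P(I)\le u\le2/m$, the mean value theorem and \eqref{eq:PQ} give
\begin{equation}\label{eq:M1}
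 |M'(g_i(u),g(b))-M|\lesssim\rho/\sqrt m+|P(I\cap H)-Q(I\cap H)|.
\end{equation}

List the $m$ indices by decreasing $b_j$ and cut the list into consecutive groups
of sizes $2^l$, $l=0,1,\dots$, the last possibly shorter. Let $\beta_l$ be the
largest $b_j$ in group $l$. Let $H_l$ be the event that group $l$ is the first to
contain an index $j$ with $\xi_j\le b_j$. The sets $I\cap H_l$ partition
$I\cap H$, and $I\cap H_l$ belongs to some $\mathcal B_{S'}$ with
$|S'|\le2^{l+1}$. In general,
\[
 P(I\cap H)-P(I)P(H)=P(I^c\cap H^c)(1-e^{-M})\le M.
\]
Applied to group $l$ alone, this gives $P(I\cap H_l)\le u2^l\beta_l+M$. Moreover,
$\sum_l2^l\sqrt{\beta_l}\le2\sum_j\sqrt{b_j}$ and $\sum_l2^l\le2m$. Summing
\eqref{eq:PQ} over $l$ therefore yields
\begin{equation}\label{eq:M2}
 |P(I\cap H)-Q(I\cap H)|\lesssim
 \rho\Bigl(\sqrt u\sum_j\sqrt{b_j}+\sqrt{mM}+\frac md\Bigr).
\end{equation}
Finally, \eqref{eq:move} with $\phi=M'$ and $\kappa=\sqrt{md}$ gives
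\begin{equation}\label{eq:M3}
 |M'(g_i(u),g(b))-M'|\lesssim\rho\bigl(\sqrt{md}\,M'+\sqrt{m/d}\bigr).
\end{equation}
Combine \eqref{eq:M1}--\eqref{eq:M3} with $\sqrt{mM}\le\sqrt{md}\,M+\sqrt{m/d}$
and $M'\le M+|M'-M|$. The term $\rho\sqrt{md}\,|M'-M|$ can be absorbed on the
left because $\rho d\le c_0$. This proves \eqref{eq:M}.

We now deduce c). By homogeneity assume $\sum_{j\in S}(a_j+b_j)=1$. Relabel $i$
as $0$ and $S$ as $\{1,\dots,N\}$, with $a_1\ge\dots\ge a_N$, and put $a_j=0$ for
$j>N$. Let $u_k=a_{2^k}\le2^{-k}$ and $S_k=\{j\in S:j<2^{k+1}\}$. With
$Y_k=\max_{j\in S_k}b_jZ_j$, consider
\[
 \Sigma=\sum_{k\ge0:\,2^k\le N}\bigl\{\min(u_kZ_0,Y_k)-\min(u_{k+1}Z_0,Y_k)\bigr\}.
\]
Each summand is nonnegative and nondecreasing in $Y_k$. It follows that
\[
 \max_{j\in S}\min(a_jZ_0,b_jZ_j)\le\Sigma\le\max_{j\in S}\min(x_0Z_0,x_jZ_j).
\]
For the upper bound, replace every $Y_k$ by $\max_{j\in S}x_jZ_j$ and telescope.
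For the lower bound, fix $j$, keep the summands with $j\in S_k$, replace $Y_k$ by
$b_jZ_j$ and telescope.

Let $M^*$ be the expectation of the upper bound, and let $\Sigma'$ be defined
from $Z'$. It suffices to show that $|\E\Sigma'-\E\Sigma|\lesssim\rho(1+dM^*)$.
Apply \eqref{eq:M} at $(u_k,b_{S_k})$ and $(u_{k+1},b_{S_k})$. There
$2^k\le m<2^{k+1}$ and $M\le M^*$. The last three terms in the braces of
\eqref{eq:M} give geometric sums, with total $O(1+dM^*)$. For the first term, put
$v_k=\sqrt{2^ku_k}$ and $\gamma_l=(\sum_{2^l\le j<2^{l+1}}b_j)^{1/2}$. Then
$\sum_kv_k^2\le2$ and $\sum_l\gamma_l^2\le1$. Two applications of the
Cauchy--Schwarz inequality give
\[
 \sum_k\sqrt{u_k}\sum_{j\in S_k}\sqrt{b_j}
 \le\sum_{l\le k}2^{-(k-l)/2}v_k\gamma_l\lesssim1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:band}]
Both limits are genuine by construction. Suppose that $\Cn$ is nonempty. We show
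that every $\ell\in\Cn$ lies between them, using Proposition~\ref{prop:close}
with $\ell'=\ell_0$. Only the nontrivial cases of L) and U) need an argument.

Let $\|x\|_\infty=1$, with $s\ge2$ nonzero coordinates. Since
$\eta/d\le K\rho/\kappa$, Propositions~\ref{prop:shift} and~\ref{prop:close}b)
give
\[
 \ell_2(x)\le\ell(x)+K\rho s\,\ell(x)/\kappa+\eta/d
 \le\{1+(s+1)K\rho/\kappa\}\,\ell(x)\le\lambda^{-(s-1)}\ell(x).
\]
By homogeneity and Proposition~\ref{prop:lower}, $L_n\le\ell$. Using
$\Lambda\le4\log(2d)$, we also have
\begin{equation}\label{eq:costL}
 L_n\ge(1-3Kd\rho/\kappa-3\eta\Lambda)A_0\ge A_0-15K\rho\sqrt{d\log(2d)}.
\end{equation}

For the upper limit, fix $x$ and take $\tau_{ij}$ from
Proposition~\ref{prop:upper}. Apply Proposition~\ref{prop:close}c) for each $i$,
with $S=\{j:j\prec i\}$, $a_j=\tau_{ij}$ and $b_j=\tau_{ji}$. By
Proposition~\ref{prop:upper}b) and \eqref{eq:delta},
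\[
 D_{\ell^+}(x)\le(1+Kd\rho)D_\ell(x)+K\rho\sum_{i\ne j}\tau_{ij}
 -2K\rho\sum_i\sum_{j\prec i}\tau_{ij}.
\]
Average this over one order and its reverse. The last two terms cancel, and so
$\ell\le U_n$ on $\simp$. Moreover,
\begin{equation}\label{eq:costU}
 U_n\le A_0+3Kd\rho.
\end{equation}

In the trivial cases, \eqref{eq:costL} and \eqref{eq:costU} hold with $1/c_0$ in
place of $15K$ and $3K$. This proves a). By Proposition~\ref{prop:close}a), any
two members of $\Cn$ differ by $O(\rho\sqrt d)$ on $\simp$, a bound that is
automatic if $\rho\sqrt d>c_0$. Parts b) and c) now follow on the event of
Proposition~\ref{prop:cover}, since (C1)--(C2) are preserved by suprema.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Taking reciprocals, we may suppose that the observations have law $P_\ell$.

\emph{Part a).} Consider the genuine functions
\[
 \ell(x)=\Bigl(1-\sum_{k=1}^{d-1}\mu_k\Bigr)\max_ix_i
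 +\sum_{k=1}^{d-1}\mu_k\Bigl(\max_{i\le k}x_i+\max_{i>k}x_i\Bigr).
\]
They satisfy $\ell(\be_k+\be_{k+1})-1=\mu_k$, with equality in
\eqref{eq:triangle}. Let $A$ have all $\mu_k=1/(2d)$. Let $A_k$ be obtained by
lowering $\mu_k$ alone by $\Delta=\min\{1/(4d),1/(24\sqrt{nd})\}$.

An observation can be generated as follows. Take an exponential time $T$ with
rate $1-\sum_k\mu_k\ge1/2$. Attach independent Poisson processes of rate $\mu_k$
to the sets $\{1,\dots,k\}$ and $\{k+1,\dots,d\}$. Let $\xi_i$ be the minimum of
$T$ and of the first points of the processes whose sets contain $i$. Then $\xi$
is a function of $T$ and of the processes on $[0,T]$. The Kullback--Leibler
divergence between the laws under $A$ and $A_k$ is therefore at most
$2\Delta^2+2\,\E(T)\,4d\Delta^2\le17d\Delta^2$ per observation, and at most
$1/32$ for the sample. By Pinsker's inequality, the total variation distance is
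at most $1/8$.

Under $A$, the band thus fails to cover a given $A_k$ with probability at most
$3/8$. By Markov's inequality, it misses more than three quarters of the $A_k$
with probability at most $1/2$. So, with probability at least $1/4$, it covers
$A$ and at least a quarter of the $A_k$. On this event, \eqref{eq:triangle}
applied to $L$ gives $(A-L)((\be_1+\be_d)/2)\ge(d-1)\Delta/8$.

\emph{Part b).} Let $N=d(d-1)/2$ and $\Delta=\min\{1/(4d),c_1/\sqrt n\}$, with
$c_1$ to be chosen. For a set $\sigma$ of unordered pairs, define
\[
 \ell_\sigma(x)=\|x\|_1-\sum_{i<j}\mu_{ij}\frac{x_ix_j}{x_i+x_j},
 \qquad\mu_{ij}=\frac1{4d}+\Delta\,\ind(\{i,j\}\in\sigma),
\]
with $0/0=0$. The bivariate function $x+y-\theta xy/(x+y)$ is genuine for
$\theta\in[0,1]$; it is the mixed model of Tawn (1988). Since
$\sum_{j\ne i}\mu_{ij}\le1/2$, the function $\ell_\sigma$ is a nonnegative
combination of such functions and of the $x_i$, and so it is genuine. It has
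$D_{\ell_\sigma}(\be_i+\be_j)=\mu_{ij}/2$, with equality in \eqref{eq:bonf}.

Let $p_\sigma$ be the density of the sample with respect to a common dominating
measure. Let $\sigma^\pi$ be obtained from $\sigma$ by adding or removing the
pair $\pi=\{i,j\}$. We claim that, for an absolute constant $K_2$,
\begin{equation}\label{eq:KL}
 \int p_\sigma\log(p_\sigma/p_{\sigma^\pi})\le K_2\,n\Delta^2\log d.
\end{equation}
Write $\ell_\sigma$ as $(x_i+x_j)/2-\mu_{ij}x_ix_j/(x_i+x_j)$ plus a remainder.
The remainder is again a nonnegative combination as above, and it does not
involve $\mu_{ij}$. An observation is thus obtained from a vector whose law is
free of $\mu_{ij}$ by taking, in coordinates $i$ and $j$, the minimum with $2V$.
Here $V$ is independent of that vector and follows the mixed model with standard
exponential margins and $\theta=2\mu_{ij}\in[1/(2d),1/d]$. With $t=x+y$ and
$q=2xy/t^3\le1/(2t)$, the density of $V$ is
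\[
 f_\theta(x,y)=e^{-t+\theta xy/t}
 \bigl\{(1-\theta x^2/t^2)(1-\theta y^2/t^2)+\theta q\bigr\}.
\]
Throughout this range of $\theta$, we have $f_\theta\ge e^{-t}\{1/4+q/(2d)\}$ and
$|\partial_\theta f_\theta|\le e^{-7t/8}(t+2+q)$. The chi-squared divergence
between two values of $\theta$ at distance $2\Delta$ is therefore at most a
constant times
\[
 \Delta^2\int_0^\infty e^{-3t/4}\bigl\{(t+2)^2+\min(t^{-2},d/t)\bigr\}\,t\,
 \mathrm dt\lesssim\Delta^2\log d.
\]
This proves \eqref{eq:KL}. The logarithm reflects the infinite Fisher information
at independence noted by Tawn (1988).

Fix an integer $d_0\ge e^{256}$, and choose $c_1$ so that
$K_2c_1^2\log d_0\le1/32$. For $d\le d_0$, argue as in part a), comparing the set
of all pairs with the $N$ sets that omit one pair, and using \eqref{eq:bonf} in
place of \eqref{eq:triangle}. With probability at least $1/4$, the band covers
and $U-A\ge(d-1)\Delta/16$ at the barycentre.

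For $d>d_0$, we use simultaneous coverage to offset the logarithm in
\eqref{eq:KL}. Draw $\sigma$ uniformly from the $2^N$ possibilities, and then
draw the sample. Let $R$ be the set of pairs with $D_U(\be_i+\be_j)>1/(8d)$. It
is a function of the sample, and coverage implies $R\subseteq\sigma$.

Call a pair $\pi$ \emph{decided} if $p_{\sigma^\pi}<p_\sigma/d$ at the observed
sample. The negative part of $\log(p_\sigma/p_{\sigma^\pi})$ has expectation at
most one. By \eqref{eq:KL} and Markov's inequality, a given pair is decided with
probability at most $K_2c_1^2+1/\log d\le1/128$. For the other pairs,
\[
 \E\bigl[\ind(R\subseteq\sigma)\,\#\{\pi\in R:\pi\text{ is not decided}\}\bigr]
 \le d\,2^{-N}\int\sum_{\sigma\supseteq R}\,\sum_{\pi\in R}p_{\sigma^\pi}\le d.
\]
The last step holds because, for fixed $R$, the sets $\sigma^\pi$ in the double
sum are all distinct: $\pi$ is the only element of $R$ missing from $\sigma^\pi$.
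Hence $\E\{|R|\,\ind(R\subseteq\sigma)\}\le N/128+d\le N/64$.

So coverage together with $|R|>N/8$ has probability at most $1/8$. By Chebyshev's
inequality, $|\sigma|<N/4$ has probability at most $4/N\le1/8$. With probability
at least $1/2$, the band therefore covers and $|\sigma\setminus R|\ge N/8$. On
this event, \eqref{eq:bonf} gives
\[
 D_U(1,\dots,1)\le\sum_{i<j}\frac{\mu_{ij}}2-\frac\Delta2\,|\sigma\setminus R|
 \le D_{\ell_\sigma}(1,\dots,1)-\frac{N\Delta}{16}.
\]
That is, $U-A\ge(d-1)\Delta/32$ at the barycentre. As the event has probability
at least $1/2$ on average over $\sigma$, it does so for some fixed $\sigma$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Beirlant, J., Y. Goegebeur, J. Segers and J. Teugels (2004).
\emph{Statistics of Extremes: Theory and Applications}. Wiley.
\item B\"ucher, A., Y. Choi, K. Effertz and S. Volgushev (2026). Empirical tail
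dependence functions in high dimensions: uniform linearizations and inference.
arXiv:2604.00585.
\item B\"ucher, A., H. Dette and S. Volgushev (2011). New estimators of the
Pickands dependence function and a test for extreme-value dependence.
\emph{Ann. Statist.} 39, 1963--2006.
\item Cap\'era\`a, P., A.-L. Foug\`eres and C. Genest (1997). A nonparametric
estimation procedure for bivariate extreme value copulas. \emph{Biometrika} 84,
567--577.
\item Chen, X., V. Chernozhukov, I. Fern\'andez-Val, S. Kostyshak and Y. Luo
(2021). Shape-enforcing operators for generic point and interval estimators of
functions. \emph{J. Mach. Learn. Res.} 22.
\item Corradini, M. and K. Strokorb (2024). Stochastic ordering in multivariate
extremes. \emph{Extremes} 27, 357--396.
\item Crandall, M. G. and L. Tartar (1980). Some relations between nonexpansive
and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78, 385--390.
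\item Engelke, S. and J. Ivanovs (2017). Robust bounds in multivariate extremes.
\emph{Ann. Appl. Probab.} 27, 3706--3734.
\item Falk, M. (2019). \emph{Multivariate Extreme Value Theory and D-Norms}.
Springer.
\item Fils-Villetard, A., A. Guillou and J. Segers (2008). Projection estimators
of Pickands dependence functions. \emph{Canad. J. Statist.} 36, 369--382.
\item Genest, C. and J. Segers (2009). Rank-based inference for bivariate
extreme-value copulas. \emph{Ann. Statist.} 37, 2990--3022.
\item Gudendorf, G. and J. Segers (2012). Nonparametric estimation of
multivariate extreme-value copulas. \emph{J. Statist. Plann. Inference} 142,
3073--3085.
\item Jan{\ss}en, A., S. Neblung and S. Stoev (2023). Tail-dependence, exceedance
sets, and metric embeddings. \emph{Extremes} 26, 747--785.
\item Li, Y., P. M. Long and A. Srinivasan (2001). Improved bounds on the sample
complexity of learning. \emph{J. Comput. System Sci.} 62, 516--527.
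\item Marcon, G., S. A. Padoan, P. Naveau, P. Muliere and J. Segers (2017).
Multivariate nonparametric estimation of the Pickands dependence function using
Bernstein polynomials. \emph{J. Statist. Plann. Inference} 183, 1--17.
arXiv:1405.5228.
\item Padoan, S. A. and S. Rizzelli (2022). Consistency of Bayesian inference for
multivariate max-stable distributions. \emph{Ann. Statist.} 50, 1490--1518.
\item Pickands, J. (1981). Multivariate extreme value distributions.
\emph{Bull. Inst. Internat. Statist.} 49, 859--878.
\item Ressel, P. (2013). Homogeneous distributions---and a spectral
representation of classical mean values and stable tail dependence functions.
\emph{J. Multivariate Anal.} 117, 246--256.
\item Segers, J. (2012). Asymptotics of empirical copula processes under
non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.
\item Strokorb, K. and M. Schlather (2015). An exceptional max-stable process
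fully parameterized by its extremal coefficients. \emph{Bernoulli} 21, 276--302.
\item Tawn, J. A. (1988). Bivariate extreme value theory: models and estimation.
\emph{Biometrika} 75, 397--415.
\end{list}

\end{document}
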